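# Restoring Rank and Consistency with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a real pair $(A,b)$ lie within $\varepsilon$ of a consistent pair $(A_0,b_0)$ with $m$ rows and rank $k$, $0<k<m$. Van der Sluis and Veltkamp showed that the nearest consistent rank $k$ system and the nearby systems obtained by orthogonal projection have the same minimum length solution up to $O(\varepsilon^2)$. We ask what remains of this when nearness is measured with arbitrarily unequal weights.

For column weights the worst case difference is of exact order $\varepsilon^2+\kappa^2\varepsilon^3$, as long as $(1+\kappa)\varepsilon$ is small. Here $\kappa$ is the ratio of two particular weights, and it is at most 1 if any $k$ columns of $(A_0\mid b_0)$ are independent. Under an explicit smallness condition, the supremum over all column weights of the correction to the data equals the largest correction made by projecting on $k$ columns.

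For elementwise weights we show that almost every $(A_0,b_0)$ has a neighborhood, independent of the weights, in which the nearest pair is unique. There one linear least squares problem gives that pair up to $O(\varepsilon^2)$, uniformly in the weights. The pairs $(A_0,b_0)$ near which the nearest pair is uniformly smooth are characterized, explicitly so if $A_0$ has full column rank.

## 1. INTRODUCTION

### 1.1. Nearest Pairs and Projected Pairs

Let $C_0=(A_0\mid b_0)$ be a real $m\times(n+1)$ matrix with $\operatorname{rank}(A_0)=\operatorname{rank}(C_0)=k$, $0<k<m$. Suppose that we only know $C=(A\mid b)$, where $\|C-C_0\|_F\le\varepsilon$. The generalized (or total) least squares method chooses $T=\operatorname{diag}(t_1,\dots,t_{n+1})$ with $t_j>0$, determines a matrix $\hat C_T$ which minimizes

$$Y\mapsto\|(Y-C)T^{-1}\|_F,\qquad \operatorname{rank}(Y)\le k,\tag{1.1}$$

and delivers the minimum length solution $\hat x_T$ of the corresponding system.

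It is cheaper to project the columns of $C$ orthogonally on a convenient $k$-dimensional space. Ordinary least squares and the HFTI algorithm do this, using the span of $k$ columns. Van der Sluis and Veltkamp [15] proved that projections which change $C$ by $O(\varepsilon)$ give solutions differing by $O(\varepsilon^2)$. For $T=I$ the nearest pair is such a projection.

### 1.2. The Choice of the Weights

The $t_j$ should reflect the errors in the columns. These are often guessed, and the guesses may differ by many orders of magnitude. For general $T$ the matrix $\hat C_T$ is still a projection of $C$, but its distance from $C$ need not be at most $\varepsilon$ (cf. [15, Remark 5.13]). Comparison with $C_0$ in (1.1) gives only the bound $\operatorname{cond}(T)\varepsilon$ for this distance, and hence $O(\operatorname{cond}(T)\varepsilon^2)$ for the solution.

This raises the question how much harm the weights can really do. The question also arises if each element has its own weight, so that one minimizes

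$$Y\mapsto\sum_{i,j}w_{ij}(y_{ij}-c_{ij})^2,\qquad\operatorname{rank}(Y)\le k.\tag{1.2}$$

### 1.3. Weights in Linear and Nonlinear Problems

For *linear* least squares the answer is known. Every weighted solution is a convex combination of solutions of square subsystems (cf. [1]). Weighted projectors are therefore bounded independently of the weights (Dikin [3], Stewart [13], Todd [14]), and the subsystems determine the best bound (cf. O'Leary [9]). Wei [17] found that stability of such bounds under perturbation requires a general position condition like the one in our Corollary 4.4.

For (1.1), Stewart [12] showed that an approximate null vector transforms linearly under column scaling, apart from second order terms. Our concern is the size of those terms as a function of the scaling. Scaling of $b$ alone is studied in [11] and [18], and the limit of large weights on a block of columns in [4]. For $k=n$ a classical result on errors in variables confines the solutions to the convex hull of the $n+1$ ordinary regressions, provided these lie in one orthant (cf. [7]).

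Problem (1.2) is NP-hard [5] and may have several global minima [10, Example 2]. Recovery guarantees such as those in [8] put conditions on the weights. We know of no earlier perturbation theory for (1.2) that is uniform over all positive weights.

### 1.4. The Aim of This Paper

We prove the following results, in which the constants depend only on $C_0$.

(1) If $(1+\kappa)\varepsilon$ is small, the worst case difference between $\hat x_T$ and the projection solutions is of exact order $\varepsilon^2+\kappa^2\varepsilon^3$, where $\kappa\le\operatorname{cond}(T)$ is defined in (4.1) (cf. Theorem 4.3). Thus second order agreement always survives up to $\operatorname{cond}(T)=O(\varepsilon^{-1/2})$. It survives for all $T$ iff any $k$ columns of $C_0$ are independent.

(2) Suppose that every projection on $k$ independent columns changes $C$ by less than $\sigma_k(C)/\sqrt2$ in the spectral norm. Then no $T$ changes $C$ by more than the worst of these projections does. The constant $1/\sqrt2$ is best possible (cf. Theorem 5.1).

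(3) Near almost every $C_0$ the solution of (1.2) is unique, and its first and second derivatives with respect to $C$ are bounded independently of the weights. The analogue of (2) holds there too (cf. Theorem 6.7). These facts follow from an extension of the linear theory of Sec. 1.3 to manifolds, under a condition which is necessary as well as sufficient (cf. Theorem 6.2).

## 2. A HEURISTIC LOOK AT THE CASE $n=1$

Let $C=(a\mid b)$ and $T=\operatorname{diag}(t,1)$. Then $\hat x=\hat x_T$ minimizes $\|ax-b\|^2/(1+t^2x^2)$. If $\tilde x$ is the ordinary least squares solution, differentiation gives

$$\hat x-\tilde x=\frac{t^2\hat x}{1+t^2\hat x^2}\cdot\frac{\|a\hat x-b\|^2}{\|a\|^2}.$$

We expect the second factor to be $O(\varepsilon^2)$, and $\hat x$ to be within $O(\varepsilon)$ of the true solution $x_0$. If $x_0\ne0$, the first factor is at most $1/|\hat x|$, whatever $t$ may be. If $x_0=0$, it is of order $t^2\varepsilon$ as long as $t\varepsilon$ is small, and the difference becomes $t^2\varepsilon^3$.

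In the latter case $b_0=0$, so the column that is trusted most consists of noise. In general the danger is that the most trusted columns of $C_0$ are dependent without spanning $\operatorname{span}(C_0)$. The proofs below do not use this section.

## 3. DEFINITIONS AND KNOWN PROPERTIES

### 3.1. Notation

All matrices are real. We write $\|\cdot\|$ for the euclidean and spectral norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $P^+$ for the generalized inverse. The matrix of the columns of $P$ with indices in $S$ is $P_S=PI_S$. The order $\preceq$ is that of quadratic forms.

The minimum length solution of a consistent pair $Y$ is $x(Y)$, and $x_0:=x(C_0)$. A matrix of rank $\le k$ within less than $\sigma_k(A_0)$ of $C_0$ is a consistent rank $k$ pair, and $x(\cdot)$ is smooth on the set of these matrices.

### 3.2. Projected Pairs

A *projection* of $C$ is a matrix $\tilde C=EC$, where $E$ is an orthogonal projector of rank $k$. It is an *$\eta$-projection* if $\|C-\tilde C\|_F\le\eta$.

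We call $E$ *dominant* for $T$ if its range is spanned by eigenvectors belonging to the $k$ largest eigenvalues of $CT^{-2}C^\top$. If $\operatorname{rank}(C)\ge k$, the minimizers of (1.1) are the matrices $EC$ with $E$ dominant (cf. [15, Theorem 3.1]). By $\hat C_T$ we mean any one of them.

We need the following case of [15, Theorem 4.9].

**THEOREM 3.1.** *Let $\|C-C_0\|_F\le\varepsilon\le\eta$ and $\varepsilon+\eta\le\frac12\sigma_k(A_0)$. Then any $\varepsilon$-projection $\tilde C$ and any $\eta$-projection $\tilde C'$ of $C$ are consistent rank $k$ pairs, and*

$$\|x(\tilde C)-x(\tilde C')\|\le4\|A_0^+\|^2\Big(\sqrt{1+\|x_0\|^2}+\|x_0\|\Big)\,\varepsilon(\varepsilon+\eta).$$

### 3.3. Weighted Generalized Inverses

The next identity goes back to Jacobi (cf. [1]).

**PROPERTY 3.2.** *Let $P$ have $r$ rows and rank $r$, and let $W=\operatorname{diag}(w_j)$, $w_j>0$. Then*

$$WP^\top(PWP^\top)^{-1}=\sum_Sp_SI_SP_S^{-1},\qquad p_S=\frac{\det(P_S)^2\prod_{j\in S}w_j}{\det(PWP^\top)},$$

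*where $S$ runs through the $r$-sets with $P_S$ nonsingular. The $p_S$ are positive and have sum 1.*

With $S$ running through the sets of $k$ independent columns of $C_0$, put

$$\chi:=\max_S\|C_{0,S}^+\|,\qquad\bar\chi:=\max_S\|I-I_SC_{0,S}^+C_0\|\ge1.$$

Write $C_0=UP$, where $U$ has $k$ orthonormal columns, and take $W=T^{-2}$. Property 3.2 shows that $G:=T^{-1}(C_0T^{-1})^+$ is a convex combination of the matrices $I_SC_{0,S}^+$. Hence, for all $T$,

$$\|G\|\le\chi,\qquad\|I-GC_0\|\le\bar\chi.\tag{3.1}$$

## 4. ONE WEIGHT FOR EACH COLUMN

### 4.1. The Effective Spread of the Weights

Consider the columns of $C_0$ with $t_j\le\tau$. Let $t'$ be the least $\tau$ for which they are dependent, and $t''$ the least $\tau$ for which they have rank $k$. We define

$$\kappa:=t''/t'.\tag{4.1}$$

Obviously $\kappa\le\operatorname{cond}(T)$. In the proofs we use the related quantities

$$\beta:=\sigma_k(C_0T^{-1}),\qquad\gamma:=\max_{0\ne z\in\ker(C_0)}\frac{\|z\|}{\|Tz\|},\qquad\omega:=\frac\gamma\beta.$$

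If $\Pi$ is the orthogonal projector on $\ker(C_0T^{-1})=T\ker(C_0)$, then

$$(I-GC_0)T^{-1}=T^{-1}\Pi,\qquad\|T^{-1}\Pi\|=\gamma.\tag{4.2}$$

**LEMMA 4.1.** *We have $\kappa/\|C_0\|\le\omega\le\chi\bar\chi\kappa$.*

*Proof.* There are $k$ independent columns with $t_j\le t''$, so $\beta\ge1/(\chi t'')$. Replacing the columns with $t_j\ge t''$ by zero lowers the rank, so $\beta\le\|C_0\|/t''$. Some null vector is supported on the indices with $t_j\le t'$, so $\gamma\ge1/t'$.

The columns with $t_j<t'$ can be extended to a set $S$ of $k$ independent columns. Let $z\in\ker(C_0)$, and obtain $z'$ from $z$ by setting the components in $S$ to zero. Then $z=(I-I_SC_{0,S}^+C_0)z'$. Hence $\|z\|\le\bar\chi\|z'\|\le\bar\chi\|Tz\|/t'$, and $\gamma\le\bar\chi/t'$. ∎

### 4.2. Perturbation Results

**LEMMA 4.2.** *Let $C=C_0+\Delta$ with $\|\Delta\|_F\le\varepsilon$, $\chi\varepsilon\le\frac12$ and $\omega\varepsilon\le\frac14$. Then*

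$$\|C-\hat C_T\|_F\le\bar\chi\varepsilon+8\|C_0\|\omega^2\varepsilon^2.\tag{4.3}$$

*Proof.* Put

$$P:=CT^{-1}(I-\Pi)=(I+\Delta G)C_0T^{-1},\qquad Q:=CT^{-1}\Pi=\Delta T^{-1}\Pi.$$

Then $H:=CT^{-2}C^\top=PP^\top+QQ^\top$. By (3.1) and (4.2), $P$ has rank $k$, $\sigma_k(P)\ge\beta/2$, and $\|Q\|_F\le\gamma\varepsilon$. In particular $\operatorname{rank}(C)\ge k$.

Let $E$ be dominant, $E':=PP^+$ and $s:=\|(I-E)E'\|_F$. The norm of $(I-E)H$ is the $(k+1)$st eigenvalue of $H$, which is at most $\|Q\|^2$. Since $E$ commutes with $H$,

$$(I-E)E'PP^\top=(I-E)H(I-E)E'-(I-E)QQ^\top E'.$$

Taking Frobenius norms gives $s\beta^2/4\le\gamma^2\varepsilon^2(s+1)$, whence $s\le\frac{16}3\omega^2\varepsilon^2$.

Finally, $C=E'PT+\Delta(I-GC_0)$ and $\|PT\|\le\frac32\|C_0\|$. Therefore $\|(I-E)C\|_F\le\frac32\|C_0\|s+\bar\chi\varepsilon$. ∎

Let $\rho(\varepsilon,T)$ be the supremum of $\|x(\hat C_T)-x(\tilde C)\|$ over all $C$ with $\|C-C_0\|_F\le\varepsilon$, all minimizers $\hat C_T$, and all $\varepsilon$-projections $\tilde C$ of $C$. The latter include the unweighted nearest pair.

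**THEOREM 4.3.** *There are constants $c,K>0$, depending only on $C_0$, such that the following holds for all $T$ and all $\varepsilon>0$.*

(a) *If $(1+\kappa)\varepsilon\le c$, then all $\hat C_T$ and $\tilde C$ in the definition of $\rho$ are consistent rank $k$ pairs, and*

$$K^{-1}(\varepsilon^2+\kappa^2\varepsilon^3)\le\rho(\varepsilon,T)\le K(\varepsilon^2+\kappa^2\varepsilon^3).\tag{4.4}$$

(b) *If $\kappa\varepsilon>3\bar\chi\|C_0\|$, there is a $C$ with $\|C-C_0\|_F\le\varepsilon$ for which every $\hat C_T$ satisfies $\|C-\hat C_T\|\ge\sigma_k(C_0)$.*

*Proof.* Consistency and the upper bound follow from Theorem 3.1, with the right hand side of (4.3) as $\eta$, and from Lemma 4.1.

For the other assertions we construct perturbations of rank one. Let $v_0:=(x_0^\top,-1)^\top\in\ker(C_0)$. Choose $z\in\ker(C_0)$ with $\|z\|=1$, $\|Tz\|=1/\gamma$ and $z^\top v_0\ge0$. Put

$$f:=(I-GC_0)^\top\big(z+v_0/\|v_0\|\big).$$

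Then $f^\top z\ge1$, and with (3.1) and (4.2) we find

$$\|f\|\le2\bar\chi,\qquad f^\top v_0\ge1,\qquad C_0T^{-2}f=0,\qquad\gamma\le\|T^{-1}f\|\le2\gamma.$$

Let $\delta:=\varepsilon/(3\bar\chi)$ and $\mu:=\delta^2\|T^{-1}f\|^2$. For any vector $g$, the matrix $C=C_0+\delta gf^\top$ satisfies

$$CT^{-2}C^\top=C_0T^{-2}C_0^\top+\mu gg^\top,\qquad\omega^2\delta^2\le\mu/\beta^2\le4\omega^2\delta^2.\tag{4.5}$$

Let $u_1,\dots,u_k$ be left singular vectors of $C_0T^{-1}$ for its nonzero singular values, with $u_k$ belonging to $\beta$. Let $u$ be a unit vector orthogonal to them.

*Proof of* (b). Take $g=u$. By Lemma 4.1, $\mu>\beta^2$. Hence the $(k+1)$st eigenvalue of $CT^{-2}C^\top$ is $\beta^2$, and its eigenspace lies in $\operatorname{span}(C_0)$. Every dominant projector therefore annihilates a unit vector $u'\in\operatorname{span}(C_0)$. Then $u'^\top(C-\hat C_T)=u'^\top C_0$, which has norm at least $\sigma_k(C_0)$.

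*The lower bound in* (a). Take $g=u_k+u$, so that $\|C-C_0\|_F\le0.95\,\varepsilon$. For $h\ge0$ let $C(h)$ be the projection of $C$ on $\operatorname{span}(u_1,\dots,u_{k-1},u_k+hu)$. Then

$$\|C-C(h)\|_F\le0.95\,\varepsilon+h\|C_0\|.\tag{4.6}$$

Let $\varepsilon$ and $h$ be below a suitable bound depending only on $C_0$. Then $C(h)$ is a consistent rank $k$ pair, and the vectors $v(h):=(x(C(h))^\top,-1)^\top$ are close enough to $v_0$ to ensure $f^\top v(0)\ge\frac12$. Now

$$(u_k+hu)^\top Cv(h)=0,\qquad u_k^\top Cv(0)=0,\qquad u^\top C=\delta f^\top.$$

It follows that $(u_k+hu)^\top C\,(v(0)-v(h))=h\delta f^\top v(0)$, and hence

$$\|x(C(h))-x(C(0))\|\ge\frac{h\delta}{4\|C_0\|}.\tag{4.7}$$

First take $h=\varepsilon/(20\|C_0\|)$. By (4.6), both $C(0)$ and $C(h)$ are $\varepsilon$-projections. Thus (4.7) and the triangle inequality bound $\rho$ from below by a positive multiple of $\varepsilon^2$.

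Next, on the plane spanned by $u_k$ and $u$ the matrix $CT^{-2}C^\top$ acts as

$$\begin{pmatrix}\beta^2+\mu&\mu\\\mu&\mu\end{pmatrix}.$$

Its two eigenvalues lie strictly on opposite sides of $\beta^2$. The larger has eigenvector $(1,h)^\top$, where $0<h<1$ and $h\beta^2=\mu(1-h^2)$. For this $h$ we have $\hat C_T=C(h)$. If $c$ is small, (4.5) gives $\frac12\omega^2\delta^2\le h\le4\omega^2\delta^2$. So (4.7) applies, and by Lemma 4.1 it bounds $\rho$ from below by a positive multiple of $\kappa^2\varepsilon^3$. ∎

**COROLLARY 4.4.** *As $\varepsilon\to0$, we have $\rho(\varepsilon,T)=O(\varepsilon^2)$ uniformly over all $T$ with $\operatorname{cond}(T)\le\varepsilon^{-1/2}$. If any $k$ columns of $C_0$ are independent, this holds uniformly over all $T$. Otherwise the exponent $\frac12$ cannot be increased.*

*Proof.* The first statement follows from $\kappa\le\operatorname{cond}(T)$. If any $k$ columns are independent, every dependent set has rank $k$, so $\kappa\le1$. If some $k$ columns are dependent, take $t_j=1$ for these and $t_j=\varepsilon^{-a}$ for the others, with $\frac12<a<1$. Then $\kappa=\varepsilon^{-a}$, and $\rho$ has order $\varepsilon^{3-2a}$. ∎

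**REMARK 4.5.** For $k=n$ the condition on the columns says that no component of $x_0$ vanishes.

## 5. THE WORST COLUMN WEIGHTS

The next result concerns the given matrix $C$ alone. For a set $S$ of $k$ independent columns of $C$, let $E_S$ be the orthogonal projector on their span. Thus $E_SC$ is a projection of the HFTI type, with $b$ admitted as a pivot column.

**THEOREM 5.1.** *Let $\operatorname{rank}(C)\ge k$, and suppose that*

$$\eta:=\max_S\|C-E_SC\|<\sigma_k(C)/\sqrt2.\tag{5.1}$$

*Then*

$$\sup_T\|C-\hat C_T\|=\max_S\|C-E_SC\|,\qquad\sup_T\|C-\hat C_T\|_F=\max_S\|C-E_SC\|_F.\tag{5.2}$$

*Proof.* Put $\zeta:=(\sigma_k(C)^2-\eta^2)^{1/2}$, so that $\zeta>\eta$. Let $E$ be dominant for $T$, and assume for the moment that $\|C-EC\|<\zeta$. After an orthogonal transformation of the rows we have

$$E=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad C=\begin{pmatrix}P\\F\end{pmatrix},\qquad FT^{-2}P^\top=0.$$

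Since $\sigma_k(C)^2\le\sigma_k(P)^2+\|F\|^2$, the matrix $P$ has rank $k$ and $PP^\top\succeq\eta^2I$. Multiplying the identity in Property 3.2 by $F$ gives

$$\sum_Sp_SX_S=0,\qquad X_S:=F_SP_S^{-1}.\tag{5.3}$$

Fix an $S$ occurring in this sum, and write $X=X_S$, $N=(I+XX^\top)^{1/2}$. The rows of $N^{-1}(-X\mid I)$ form an orthonormal basis of $\operatorname{span}(C_S)^\perp$. Hence $R:=N^{-1}(F-XP)$ has the same spectral and Frobenius norms as $C-E_SC$. Now

$$M_S:=FF^\top-XPF^\top-FP^\top X^\top=NRR^\top N-XPP^\top X^\top\preceq NRR^\top N-\eta^2XX^\top.$$

Since $RR^\top\preceq\eta^2I$, we obtain $M_S\preceq\eta^2I$ and

$$\operatorname{tr}M_S\le\|R\|_F^2+\operatorname{tr}\big((RR^\top-\eta^2I)XX^\top\big)\le\|R\|_F^2.$$

By (5.3), $\sum p_SM_S=FF^\top$. Therefore

$$\|C-EC\|\le\eta,\qquad\|C-EC\|_F^2\le\sum_Sp_S\|C-E_SC\|_F^2.\tag{5.4}$$

We now remove the assumption. We have shown that $\|C-EC\|$ never lies in the interval $(\eta,\zeta)$ when $E$ is dominant. For fixed $T$ the dominant projectors form a connected set, namely a point or a Grassmannian. So the matrices $T$ fall into two classes, according as all these norms are $\le\eta$ or all are $\ge\zeta$.

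Both classes are closed in the connected set of all $T$, because the projectors form a compact set and limits of dominant projectors are dominant. The first class contains $T=I$, since $\sigma_{k+1}(C)\le\eta$. Hence it contains every $T$, and (5.4) always holds.

Finally, take $t_j=1$ for $j\in S$ and let the other $t_j$ tend to infinity. Then $CT^{-2}C^\top\to C_SC_S^\top$, so $E\to E_S$. This gives equality in (5.2). ∎

**EXAMPLE 5.2.** Let $k=1$, $\pi/4<\phi<\pi/2$, and

$$C=\begin{pmatrix}1&\delta\cos\phi&\delta\cos\phi\\0&\delta\sin\phi&-\delta\sin\phi\end{pmatrix}.$$

As $\delta\to0$ we have $\sigma_1(C)\to1$ and $\eta\to\sin\phi<1$. For $t_2=t_3=1$ and large $t_1$, however, the dominant direction is $(0,1)^\top$, so $\|C-\hat C_T\|\ge1$. All corrections here have rank one, so both equalities in (5.2) fail. Letting $\phi\to\pi/4$ shows that $1/\sqrt2$ in (5.1) cannot be replaced by a larger constant.

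**COROLLARY 5.3.** *Let any $k$ columns of $C_0$ be independent, and let $\|C-C_0\|_F\le\varepsilon<\sigma_k(C_0)/(1+\sqrt2\,\bar\chi)$. Then $\|C-\hat C_T\|_F\le\bar\chi\varepsilon$ for all $T$.*

*Proof.* For every $S$,

$$\|C-E_SC\|_F\le\|C-C_SC_{0,S}^+C_0\|_F=\|(C-C_0)(I-I_SC_{0,S}^+C_0)\|_F\le\bar\chi\varepsilon.$$

Since $\sigma_k(C)\ge\sigma_k(C_0)-\varepsilon>\sqrt2\,\bar\chi\varepsilon$, Theorem 5.1 applies. ∎

## 6. ONE WEIGHT FOR EACH ELEMENT

### 6.1. Regular Points

The singular value decomposition does not solve (1.2), and it is convenient to forget the matrix structure for a while. Let $\mathcal M\subset\mathbb R^d$ be a closed set which near $z_0\in\mathcal M$ is a smooth manifold of dimension $r$, with tangent spaces $\mathcal T_y$. For positive weights $w_j$, let $\hat y_w(z)$ denote a global minimizer of $\sum w_j(y_j-z_j)^2$ over $y\in\mathcal M$. For an index set $J$, let $\pi_Jy=y_J$ be the vector of the components in $J$.

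**DEFINITION 6.1.** The point $z_0$ is *regular* if the following holds for every $J$.

(R1) The dimension of $\pi_J\mathcal T_y$ is constant for $y\in\mathcal M$ near $z_0$.

(R2) If $y^\nu\in\mathcal M$ and $y^\nu_J\to z_{0,J}$, then there are $\bar y^\nu\in\mathcal M$ with $\bar y^\nu\to z_0$ and $\bar y^\nu_J=y^\nu_J$ for large $\nu$.

An $r$-set $B$ is a *basis* if $\pi_B$ is injective on $\mathcal T_{z_0}$. Near $z_0$ the manifold is then a graph $y=\psi^B(y_B)$. For $z$ near $z_0$ we put $y^B(z):=\psi^B(z_B)$, which is the nearby point of $\mathcal M$ agreeing with $z$ on $B$.

Let $P_w(y)$ be the projector on $\mathcal T_y$ which is orthogonal for the weighted inner product. The residual $z-\hat y_w(z)$ is orthogonal in this sense to the tangent space at $\hat y_w(z)$. If $\hat y_w$ is differentiable at a point $y\in\mathcal M$ near $z_0$, differentiating this relation gives

$$D\hat y_w(y)=P_w(y).\tag{6.1}$$

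**THEOREM 6.2.** *The following statements are equivalent:*

(a) *$z_0$ is regular.*

(b) *There is a ball about $z_0$ on which, for every $w$, the minimizer $\hat y_w(z)$ is unique and twice continuously differentiable in $z$, with first and second derivatives bounded independently of $w$.*

*Proof.* Let (a) hold. We first show that

$$z^\nu\to z_0\quad\text{implies}\quad y^\nu\to z_0\tag{6.2}$$

for arbitrary weights $w^\nu$ and corresponding minimizers $y^\nu$.

If not, pass to a subsequence on which $y^\nu$ converges in $[-\infty,\infty]^d$ to a limit other than $z_0$. Let $J$ be the set of indices at which this limit agrees with $z_0$, and take $\bar y^\nu$ from (R2). For large $\nu$, the points $\bar y^\nu$ and $y^\nu$ agree on $J$, while $|\bar y^\nu_j-z^\nu_j|<|y^\nu_j-z^\nu_j|$ for every $j\notin J$. So $\bar y^\nu$ is strictly nearer to $z^\nu$, whatever the weights are. This contradiction proves (6.2).

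Given $w$, choose a basis $B$ which maximizes $\prod_{i\in B}w_i$, and write $\psi=\psi^B$. (Vavasis [16] uses such a basis for linear problems.) Let $i\in B$ and $j\notin B$. We have $\partial_i\psi_j(\xi)\ne0$ iff $\pi_{B-i+j}$ is injective on $\mathcal T_{\psi(\xi)}$. For $\xi$ in a fixed neighborhood of $\xi_0:=z_{0,B}$, this means by (R1) that $B-i+j$ is a basis, and then $w_j\le w_i$.

Hence, with $\lambda_{ij}:=\min(1,w_j/w_i)$, the normal equations divided by $w_i$ read

$$\Phi_i(\xi,z,\lambda):=\xi_i-z_i+\sum_{j\notin B}\lambda_{ij}\,\partial_i\psi_j(\xi)\,\big(\psi_j(\xi)-z_j\big)=0,\qquad i\in B.\tag{6.3}$$

Let $\Lambda$ be the closure of the set of all $\lambda$ that arise with this $B$. It is compact, and $\Phi(\xi_0,z_0,\lambda)=0$ for all $\lambda$. If $\lambda$ arises from $w$, then

$$\partial_\xi\Phi(\xi_0,z_0,\lambda)=I+W_1^{-1}\Psi^\top W_2\Psi.$$

Here $\Psi_{ji}=\partial_i\psi_j(\xi_0)$, and $W_1,W_2$ are the diagonal matrices of the weights in and outside $B$. This matrix is similar to the identity plus a positive semidefinite matrix, so its determinant is at least 1. By continuity, $\det\partial_\xi\Phi(\xi_0,z_0,\lambda)\ge1$ throughout $\Lambda$.

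Apply the implicit function theorem at each $(\xi_0,z_0,\lambda^*)$ with $\lambda^*\in\Lambda$. It gives neighborhoods $U^*,\Omega^*,L^*$ of these three points such that, for $(z,\lambda)\in\Omega^*\times L^*$, (6.3) has exactly one solution in $U^*$. This solution is smooth, with bounded first and second derivatives.

Finitely many $L^*$ cover $\Lambda$, and there are finitely many bases. By (6.2) there is a ball about $z_0$, contained in all the selected $\Omega^*$, on which every minimizer for every $w$ has the form $\psi^B(\xi)$ with $\xi$ in the relevant $U^*$. Thus (b) holds.

Conversely, let (b) hold, and let $K$ bound the derivatives. Fix $J$, and take $w_j=s$ on $J$ and $w_j=1$ elsewhere. Let $V$ be an orthonormal basis matrix of $\mathcal T_y$, and let $\mu_i$ be the eigenvalues of $(\pi_JV)^\top\pi_JV$. Then

$$\sum_{j\in J}P_w(y)_{jj}=\sum_i\frac{s\mu_i}{s\mu_i+1-\mu_i}\longrightarrow\dim\pi_J\mathcal T_y\qquad(s\to\infty).$$

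By (6.1) the left hand side is Lipschitz in $y$, uniformly in $s$. So the integer-valued limit is continuous, which is (R1).

For (R2), let $y\in\mathcal M$ with $y_J$ near $z_{0,J}$. Let $z$ agree with $y$ on $J$ and with $z_0$ elsewhere. The derivative bound and comparison with $y$ give, respectively,

$$\|\hat y_w(z)-z_0\|\le K\|y_J-z_{0,J}\|,\qquad s\|\hat y_w(z)_J-y_J\|^2\le\|y-z\|^2.$$

A limit point $\bar y\in\mathcal M$ of $\hat y_w(z)$ as $s\to\infty$ therefore satisfies $\bar y_J=y_J$ and $\|\bar y-z_0\|\le K\|y_J-z_{0,J}\|$. ∎

Although $\mathcal M$ is curved, the extremal property of the linear theory holds without an error term.

**THEOREM 6.3.** *Let $z_0$ be regular. For all $z$ and $a$ in some ball about $z_0$,*

$$\sup_w\|\hat y_w(z)-a\|=\max_B\|y^B(z)-a\|.$$

*Proof.* Write $\hat y=\hat y_w(z)$ and $y^B=y^B(z)$. Let $h^B$ be the vector in $\mathcal T_{\hat y}$ which agrees with $z-\hat y$ on $B$. By (R1), the bases at $\hat y$ are those at $z_0$. Property 3.2, applied to the transpose of a basis matrix of $\mathcal T_{\hat y}$, gives

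$$\sum_Bp_Bh^B=P_w(\hat y)(z-\hat y)=0.$$

By Taylor's theorem for $\psi^B$, we have $\|y^B-\hat y-h^B\|\le K_1\|y^B-\hat y\|^2$, with $K_1$ independent of $w$. Expanding the squares, we obtain

$$\sum_Bp_B\|y^B-a\|^2\ge\|\hat y-a\|^2+\big(1-2K_1\|\hat y-a\|\big)\sum_Bp_B\|y^B-\hat y\|^2.$$

By (6.2), the factor in parentheses is nonnegative for all $w$ if the ball is small. So the supremum is at most the maximum.

If $w_j=s$ on $B$ and $w_j=1$ elsewhere, then $s\|\hat y_B-z_B\|^2\le\|y^B-z\|^2$. Hence $\hat y=\psi^B(\hat y_B)\to y^B$ as $s\to\infty$, which gives equality. ∎

### 6.2. Which Pairs Are Regular

From now on $\mathcal M$ is the set of $m\times(n+1)$ matrices of rank $\le k$. It is the image of $\varphi(U,V):=UV$, where $U$ is $m\times k$ and $V$ is $k\times(n+1)$. At a point $UV$ of rank $k$ it is a manifold, with tangent space $\{\dot UV+U\dot V\}$. The proof of the next theorem is a genericity argument of a kind familiar in matrix completion (cf. [6]).

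**THEOREM 6.4.** *For all $(U,V)$ outside the zero set of a nonzero polynomial, $UV$ is a regular consistent rank $k$ pair.*

*Proof.* Let $\mathcal Y_J$ be the smallest real algebraic set containing $\pi_J\mathcal M$. We use three standard facts (cf. [2]). Its dimension $r_J$ is the maximal rank of the Jacobian of $\pi_J\circ\varphi$. Its singular points form a proper algebraic subset. Near any other point it is a smooth manifold of dimension $r_J$.

Hence, outside the zero set of a nonzero polynomial, the first $n$ columns of $UV$ have rank $k$, and for every $J$ the Jacobian has rank $r_J$ and $\pi_J(UV)$ is a nonsingular point of $\mathcal Y_J$. At such a point $\pi_J:\mathcal M\to\mathcal Y_J$ is a submersion. It therefore has locally constant rank and a continuous local right inverse through $UV$. These two properties give (R1) and (R2). ∎

**THEOREM 6.5.** *If $C_0$ is regular, then all its $k\times k$ minors are nonzero. For $k=n$ the converse holds.*

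*Proof.* If a minor of $C_0=UV$ vanishes, then $k$ columns of $V$ or $k$ rows of $U$ are dependent. The two cases are symmetric, so let $V_Sz=0$ with $z\ne0$ and $|S|=k$. Let $J$ consist of all positions in the columns $S$, and choose $u\ne0$ with $u^\top U=0$. Then $u^\top(\dot UV_S+U\dot V_S)z=0$, so $\pi_J$ is not surjective on the tangent space at $C_0$. It is surjective wherever $V_S$ is nonsingular, and such points occur arbitrarily near $C_0$. So (R1) fails.

Now let $k=n$, and let all $n\times n$ minors be nonzero. For $Y\in\mathcal M$ near $C_0$, any $n$ rows are independent, and the null vector $v$ has no zero component. The tangent space is $\{Z:Zv\in\operatorname{span}(Y)\}$.

Given $J$, let $L$ be the set of rows entirely contained in $J$, and let $Y[L]$ be the corresponding submatrix. Each row $i\notin L$ has a position outside $J$, through which $(Zv)_i$ can be given any value. Thus $\pi_J\mathcal T_Y$ is described by the sole condition $Z[L]v\in\operatorname{span}(Y[L])$. Its codimension is $\max(0,|L|-n)$, which proves (R1).

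Let $Y^\nu\in\mathcal M$ converge to $C_0$ on $J$. We have

$$\operatorname{rank}(Y^\nu[L])\le\min(|L|,n)=\operatorname{rank}(C_0[L]),$$

so the ranks are eventually equal. Hence $Y^\nu[L]$ has null vectors $v^\nu$ converging to the null vector of $C_0$. Form a matrix with the elements of $Y^\nu$ on $J$ and those of $C_0$ elsewhere. In each row outside $L$, change one element outside $J$ to make that row orthogonal to $v^\nu$. The resulting matrices lie in $\mathcal M$ and converge to $C_0$, which proves (R2). ∎

**REMARK 6.6.** For $k<n$ we have no equally explicit criterion. Also, the radius and constants in Theorem 6.2 come from a compactness argument, and we have not estimated them in terms of $C_0$.

### 6.3. Perturbation Formulae

Let $\hat C_w$ denote a minimizer of (1.2). For a basis $B$, let $C^B$ be the rank $k$ matrix near $C_0$ which agrees with $C$ in the positions of $B$.

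**THEOREM 6.7.** *Let $C_0$ be a regular consistent rank $k$ pair. There are $\varepsilon_0,K>0$, depending only on $C_0$, such that the following holds whenever $\|C-C_0\|_F\le\varepsilon\le\varepsilon_0$.*

(a) *For all positive weights, $\hat C_w$ is unique, it is a consistent rank $k$ pair, and $\|\hat C_w-C_0\|_F\le K\varepsilon$.*

(b) *We have*

$$\sup_w\|\hat C_w-C\|_F=\max_B\|C^B-C\|_F,\qquad\sup_w\|\hat C_w-C_0\|_F=\max_B\|C^B-C_0\|_F.$$

(c) *Let $\tilde C=(\tilde A\mid\tilde b)$ be an $\varepsilon$-projection of $C$, with solution $\tilde x$. Let $(\delta A\mid\delta b):=P_w(\tilde C)(C-\tilde C)$ be the weighted linear least squares fit to $C-\tilde C$ from the tangent space at $\tilde C$. Then, for all positive weights,*

$$\|\hat C_w-\tilde C-(\delta A\mid\delta b)\|_F\le K\varepsilon^2,$$

$$\big\|x(\hat C_w)-\tilde x-\tilde A^+(\delta b-\delta A\,\tilde x)-(I-\tilde A^+\tilde A)(\tilde A^+\delta A)^\top\tilde x\big\|\le K\varepsilon^2.$$

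*Proof.* Statements (a) and (b) follow from Theorems 6.2 and 6.3.

For (c), expand the maps $C\mapsto\hat C_w$ and $C\mapsto x(\hat C_w)$ about $\tilde C$, where their values are $\tilde C$ and $\tilde x$. By Theorem 6.2 and the smoothness of $x(\cdot)$, their second derivatives are bounded independently of $w$. The derivative of the first map is given by (6.1). The derivative of $x(\cdot)$ at $\tilde C$ in a tangent direction $(\delta A\mid\delta b)$ is

$$\tilde A^+(\delta b-\delta A\,\tilde x)+(I-\tilde A^+\tilde A)(\tilde A^+\delta A)^\top\tilde x$$

(cf. [15, (4.20)]). Both estimates now follow from Taylor's theorem. ∎

## REFERENCES

1. A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139:165–170 (1990).
2. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
3. I. I. Dikin, On the convergence of an iterative process (in Russian), *Upravlyaemye Sistemy* 12:54–60 (1974).
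4. A. Dutta and X. Li, On a problem of weighted low-rank approximation of matrices, arXiv:1511.00649.
5. N. Gillis and F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, *SIAM J. Matrix Anal. Appl.* 32:1149–1165 (2011).
6. F. J. Király, L. Theran, and R. Tomioka, The algebraic combinatorial approach for low-rank matrix completion, *J. Mach. Learn. Res.* 16:1391–1436 (2015).
7. S. Klepper and E. E. Leamer, Consistent sets of estimates for regressions with errors in all variables, *Econometrica* 52:163–183 (1984).
8. Y. Li, Y. Liang, and A. Risteski, Recovery guarantee of weighted low-rank approximation via alternating minimization, arXiv:1602.02262.
9. D. P. O'Leary, On bounds for scaled projections and pseudoinverses, *Linear Algebra Appl.* 132:115–117 (1990).
10. G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels, Exact solutions in structured low-rank approximation, arXiv:1311.2376.
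11. C. C. Paige and Z. Strakoš, Scaled total least squares fundamentals, *Numer. Math.* 91:117–146 (2002).
12. G. W. Stewart, On the invariance of perturbed null vectors under column scaling, *Numer. Math.* 44:61–65 (1984).
13. G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112:189–193 (1989).
14. M. J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Oper. Res.* 38:1006–1018 (1990).
15. A. van der Sluis and G. W. Veltkamp, Restoring rank and consistency by orthogonal projection, *Linear Algebra Appl.* 28:257–278 (1979).
16. S. A. Vavasis, Stable numerical algorithms for equilibrium systems, *SIAM J. Matrix Anal. Appl.* 15:1108–1131 (1994).
17. M. Wei, Upper bound and stability of scaled pseudoinverses, *Numer. Math.* 72:285–293 (1995).
18. W. Xu, S. Qiao, and Y. Wei, A note on the scaled total least squares problem, *Linear Algebra Appl.* 428:469–478 (2008).
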